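\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ti}{T_{\mathrm{init}}}
\DeclareMathOperator{\Tr}{tr}

\title{\bf\Large Online Learning of the Kalman Filter with Forgetting:\\
A Short Proof of Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of predicting the output of an unknown, non-explosive
linear system driven by Gaussian noise. Qian and Zheng proposed a
least-squares predictor with a forgetting factor, together with a regret
bound of $O(\log^3 N)$ against the Kalman filter after $N$ observations.
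We give a short and self-contained proof of their theorem. One Gaussian
integral bounds the regret of an epoch by a log-determinant, and a symmetry
argument bounds the leverage of every new sample by a constant. The proof
needs no persistent excitation, no Hanson--Wright inequality and no
cancellation between epochs. It also shows that the past horizon can be
chosen without knowing the Jordan structure of the system. A separate
appendix sharpens the bound to $O(\log^2 N)$.
\end{abstract}

\section{Introduction}

The Kalman filter \cite{kalman,anderson} is the best mean-square predictor
for a linear system with Gaussian noise, but computing it requires the model.
When the model is \textit{unknown}, one can regress each output on a window
of earlier outputs \cite{kozdoba} and measure the \textit{regret}, that is,
the loss in excess of the filter's. The difficult case is that of
\textit{marginally stable} systems, whose outputs do not mix and may grow
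polynomially.

Polylogarithmic regret in this case was obtained by Tsiamis and Pappas
\cite{tsiamis}, Ghai et al.\ \cite{ghai}, and Rashidinejad et al.\
\cite{slip}. Qian and Zheng \cite{qz} introduced Online Prediction with
Forgetting (\texttt{OPF}), which discounts the older outputs in the window,
and their main theorem gives it a regret of $O(\log^3N)$; see
Table~\ref{tab}. Two more recent works treat other algorithms. Ye et al.\
\cite{ye} analyze online gradient descent for strictly stable systems. Pai
and Zheng \cite{pai} obtain $O(\log^2N)$ regret under bounded disturbances,
using hints that rely on information about the model or its spectrum. We know
of no other proof of the theorem in \cite{qz}.

\begin{table}[ht]
\caption{Regret Bounds against the Kalman Filter (first two rows as reported
in \cite{qz})}
\label{tab}
\centering\small
\vspace{2mm}
\begin{tabular}{llcc}
\toprule
Analysis & Regret & Allows $\rho(A)=1$ & Forgetting\\
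\midrule
Rashidinejad et al., 2020 \cite{slip} & $O(\log^{11}N)$ & $\surd$ & $\times$\\
Tsiamis and Pappas, 2023 \cite{tsiamis} & $O(\log^{6}N)$ & $\surd$ & $\times$\\
Qian and Zheng, 2025 \cite{qz} & $O(\log^{3}N)$ & $\surd$ & $\surd$\\
Ye et al., 2026 \cite{ye} & $O(\log^{4}N)$ & $\times$ & $\times$\\
This paper, Theorem~\ref{thm:main} & $O(\log^{3}N)$ & $\surd$ & $\surd$\\
This paper, Appendix~\ref{app} & $O(\log^{2}N)$ & $\surd$ & $\surd$\\
\bottomrule
\end{tabular}
\end{table}

The argument in \cite{qz} bounds the regret by the \textit{product} of an
estimation error and an accumulation term. To keep this product at order
$\log^3N$, it uses the Hanson--Wright inequality with a covering argument, a
persistent excitation theorem from \cite{tsiamis}, and a cancellation of
determinants between consecutive epochs. A further martingale theorem handles
a cross term. Moreover, the Hanson--Wright inequality concerns a fixed matrix,
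whereas in \cite[Appendix C.5]{qz} the matrix depends on the noise, so that
step needs further justification.

In this paper, we bound the regret directly and never form the product. Our
contributions are as follows.
\begin{itemize}
\item We prove the theorem of \cite{qz}, for the same algorithm, from three
elementary lemmas. Apart from linear algebra and textbook facts on the Kalman
filter, the only result we quote is the maximal inequality for nonnegative
supermartingales.
\item The resulting statement is somewhat stronger: the past horizon does not
involve the Jordan blocks of the system, and the bound is uniform in the
forgetting factor. In the appendix, which the main proof does not use, we
also establish the rate $O(\log^2N)$ observed numerically in
\cite[Appendix E.4]{qz}.
\end{itemize}

Several ingredients come from earlier work. The ridge regression identity in
Lemma~\ref{lem:ridge} is due to Azoury and Warmuth \cite{aw} and Zhdanov and
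Vovk \cite{zv}. Combining least-squares recursions with martingales goes back
to Lai and Wei \cite{lw}; see \cite{aps,jun} for finite-sample versions. In
Lemma~\ref{lem:lev}, the Cayley--Hamilton filter is that of
\cite{tsiamis,qz}, and the idea of writing a new sample as a small combination
of old ones appears in \cite{ghai}. Our observation is that the filtered
samples, once spaced out, are i.i.d.\ Gaussian, so that the classical
invariance behind Hotelling's statistic \cite{hotelling} can replace
persistent excitation. Lemma~\ref{lem:comp} is close in spirit to the
prefiltering of \cite{sbr}.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:opf} recalls
the algorithm. Section~\ref{sec:regret} contains the theorem and its complete
proof, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{The Steady-state Kalman Filter}

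We study the system
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
with $x_k\in\R^n$, $y_k\in\R^m$, and independent noises
$w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. Let
$\F_k=\sigma(y_0,\dots,y_k)$. Both assumptions below are those of \cite{qz}.

\begin{assumption}\label{as:1}
We have $\rho(A)\le1$, $Q\succ0$ and $R\succ0$, and $(A,C)$ is detectable.
\end{assumption}

Let $P$ be the stabilizing solution of the filtering Riccati equation, and put
$\bar R=CPC^\tr+R$, $L=APC^\tr\bar R^{-1}$ and $F=A-LC$. The steady-state
filter is
\begin{equation}\label{eq:kf}
\hat x_0=0,\qquad \hat y_k=C\hat x_k,\qquad e_k=y_k-\hat y_k,\qquad
\hat x_{k+1}=A\hat x_k+Le_k=F\hat x_k+Ly_k .
\end{equation}
As in \cite{tsiamis,qz}, the filter is taken to be in steady state:
$x_0\sim\mathcal N(0,P)$, independently of the noises.
Remark~\ref{rem:init} covers other initial states. We use two standard facts
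\cite{anderson}. First, $\rho\triangleq\rho(F)<1$. Second, the innovation
$e_k$ has law $\mathcal N(0,\bar R)$ and is independent of $\F_{k-1}$; in
particular, the innovations are i.i.d.

\begin{assumption}\label{as:2}
$F$ is diagonalizable.
\end{assumption}

This is used only to get $\|F^j\|\le M\rho^j$.\footnote{The tuning of the
algorithm involves $\log(1/\rho)$. In the degenerate case $F=0$, let $\rho$
be any fixed number in $(0,1)$.} Throughout, $M$ denotes a constant that
depends only on $(A,C,Q,R)$ and on the regularization parameter $\lambda$
below, and that may change from line to line. The norm $\|\cdot\|$ is
Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Regression Model and Regret}

Let $Z_{k,p}=[y_{k-p}^\tr\ \cdots\ y_{k-1}^\tr]^\tr$ and
$G_p=[CF^{p-1}L\ \cdots\ CL]$. Iterating the two forms of the update in
\eqref{eq:kf} gives
\begin{align}
y_{t+j}&=CA^j\hat x_t+e_{t+j}+\sum_{i=0}^{j-1}CA^{j-1-i}Le_{t+i},
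\label{eq:fwd}\\
\hat y_k&=G_pZ_{k,p}+CF^p\hat x_{k-p}.\label{eq:bwd}
\end{align}
A model-free algorithm computes a prediction $\tilde y_k$ from
$y_0,\dots,y_{k-1}$. As in the analysis of \cite{qz}, its regret is counted
after a warm-up of length $\Ti$ (see also Remark~\ref{rem:init}):
\[
\mathcal R_N\triangleq\sum_{k=\Ti+1}^N r_k,\qquad
r_k\triangleq\|y_k-\tilde y_k\|^2-\|e_k\|^2 .
\]

\section{Online Prediction with Forgetting}\label{sec:opf}

The \texttt{OPF} algorithm of \cite{qz} has parameters $\beta,\lambda>0$,
$\gamma\in(0,1]$ and $\Ti$. It runs in epochs $T<k\le2T$, for
$T=\Ti,2\Ti,4\Ti,\dots$. In epoch $T$ it sets
\[
p=\lceil\beta\log(T+1)\rceil,\qquad
D_p=\operatorname{diag}(\gamma^{p-1},\dots,\gamma,1)\otimes I_m,
\]
and predicts by ridge regression, with parameter $\lambda$, of all past
outputs $y_t$ on the scaled samples $D_pZ_{t,p}$. Within an epoch we write
$Z_t=Z_{t,p}$. After cancelling $D_p$, the prediction is
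\begin{equation}\label{eq:opf}
\tilde y_k=\Big(\sum_{t=p}^{k-1}y_tZ_t^\tr\Big)V_{k-1}^{-1}Z_k,\qquad
V_k\triangleq\Lambda+\sum_{t=p}^kZ_tZ_t^\tr,\qquad
\Lambda\triangleq\lambda D_p^{-2}\succeq\lambda I .
\end{equation}

\section{Logarithmic Regret of the \texttt{OPF} Algorithm}\label{sec:regret}

\subsection{The Regret Guarantee}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there is a constant $M$,
depending only on the system and on $\lambda$, with the following property.
Let $\delta\in(0,1)$ and
\[
\gamma\in[\rho,1],\qquad \beta\ge\frac1{\log(1/\rho)},\qquad
\Ti\ge M\Big(1+\beta+\log\frac1\delta\Big)^3 .
\]
Then, with probability at least $1-\delta$,
\[
\mathcal R_N\le M\beta\,\log^2N\,\log\frac N\delta
\qquad\text{for all }N>\Ti .
\]
\end{theorem}

This contains \cite[Theorem 1]{qz}. That theorem asserts
$\mathcal R_N\le\operatorname{poly}(M,\beta,\log(1/\delta))\,O(\log^3N)$ for a
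fixed $N$, when $\gamma\in(\rho,1]$,
$\Ti=\operatorname{poly}(\beta,\log(1/\delta))$ and
$\beta=\Omega(\kappa)/\log(1/\rho)$. Here $\kappa$ is the size of the largest
Jordan block of $A$ at the eigenvalue $1$, and the proof there takes
$\beta=(2\kappa+1)/\log(1/\rho)$.

\subsection{Proof of the Regret Guarantee}

We treat each epoch separately, so fix $T$ and $p\le T$. We use
\eqref{eq:opf} to define $\tilde y_k$ and $r_k$ for \textit{every} $k\ge p$,
as if the current window length had been in use from the start. Define
\[
s_k\triangleq1+Z_k^\tr V_{k-1}^{-1}Z_k,\qquad
\Phi_k\triangleq\min_{G\in\R^{m\times mp}}
\Big\{\|G\Lambda^{1/2}\|_F^2+
\sum_{t=p}^k\big(\|y_t-GZ_t\|^2-\|e_t\|^2\big)\Big\}.
\]
Thus $s_k-1$ is the leverage of the new sample, and $\Phi_k$ is the penalized
excess loss of the best regression matrix in hindsight. Note that
$V_{p-1}=\Lambda$ and $\Phi_{p-1}=0$. Step~1 bounds the regret in terms of
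$s_k$ and $\Phi_k$, and Steps~2 and~3 control these two quantities.

\medskip\noindent\textbf{Step 1: From regret to a log-determinant.}
We use Ville's inequality \cite{ville}: a nonnegative supermartingale started
at $1$ ever exceeds $1/\eta$ with probability at most $\eta$.

\begin{lemma}\label{lem:ridge}
Fix $H\ge1$ and $\eta\in(0,1)$. With probability at least $1-m\eta$, for every
$K\ge T$ such that $s_k\le H$ for all $T<k\le K$,
\[
\frac1H\sum_{k=T+1}^Kr_k\le
\Phi_K+\Tr(\bar R)\log\frac{\det V_K}{\eta^2\det\Lambda}.
\]
\end{lemma}

\begin{proof}
Both sides are sums over the $m$ output coordinates. By a union bound, it
suffices to treat one coordinate with failure probability $\eta$. So we keep
$Z_k$ and $\F_k$, but let $y_k$ be scalar, $G$ a row, and
$e_k\sim\mathcal N(0,\sigma^2)$. We have
\begin{equation}\label{eq:id}
\frac{\det V_k}{\det V_{k-1}}=s_k,\qquad
\Phi_k-\Phi_{k-1}=\frac{(y_k-\tilde y_k)^2}{s_k}-e_k^2 .
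\end{equation}
The first identity is the rank-one determinant formula. For the second, let
$\hat G$ attain $\Phi_{k-1}$, so that $\tilde y_k=\hat GZ_k$. Substituting
$G=\hat G+g^\tr$ gives
\[
\Phi_k=\Phi_{k-1}-e_k^2+
\min_g\big\{g^\tr V_{k-1}g+(y_k-\tilde y_k-g^\tr Z_k)^2\big\},
\]
and the minimum is attained at $g=(y_k-\tilde y_k)V_{k-1}^{-1}Z_k/s_k$.

Put $\varepsilon_k=1/H$ if $k>T$ and $s_k\le H$, and $\varepsilon_k=0$
otherwise. Then $0\le\varepsilon_k\le1/s_k$. Consider
\[
X_k\triangleq\frac1{\sqrt{s_k}}
\exp\Big(\frac{\varepsilon_kr_k-(\Phi_k-\Phi_{k-1})}{2\sigma^2}\Big).
\]
We have $y_k-\tilde y_k=e_k+h_k$, where $h_k=\hat y_k-\tilde y_k$, and the
variables $h_k,s_k,\varepsilon_k$ are $\F_{k-1}$-measurable. By \eqref{eq:id},
\[
\E[X_k\mid\F_{k-1}]=\frac1{\sqrt{2\pi\sigma^2s_k}}\int_\R
\exp\Big(-\frac{(1/s_k-\varepsilon_k)(x+h_k)^2+\varepsilon_kx^2}{2\sigma^2}
\Big)\,dx\le1 .
\]
Indeed, the numerator in the exponent is a nonnegative quadratic in $x$ with
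leading coefficient $1/s_k$, so it is at least $(x-x_*)^2/s_k$ for some $x_*$.
By Ville's inequality, with probability at least $1-\eta$ we have
$\prod_{k=p}^KX_k\le1/\eta$ for all $K$. Taking logarithms and using
$\prod_{k=p}^Ks_k=\det V_K/\det\Lambda$ proves the lemma.
\end{proof}

\noindent\textbf{Step 2: Bounded leverage by symmetry.}
Write $\det(zI-A)=\sum_{i=0}^na_iz^{n-i}$ and $a=(a_0,\dots,a_n)$, so that
$a_0=1$. From now on, $H\triangleq2\|a\|^2$.

\begin{lemma}\label{lem:lev}
Let $k\ge p+n$ and $J=\lfloor k/(p+n)\rfloor$. Then
$\Prob(s_k>H)\le\exp(mp-J/5)$.
\end{lemma}

\begin{proof}
By \eqref{eq:fwd} and the Cayley--Hamilton theorem,
$u_t\triangleq\sum_{i=0}^na_iy_{t-i}$ is a linear function of
$(e_{t-n},\dots,e_t)$, the same function for every $t\ge n$. With $q=p+n$, the
vector $\sum_ia_iZ_{t-i}$ is therefore a fixed linear function of
$(e_{t-q},\dots,e_{t-1})$ for $t\ge q$. Hence the columns
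\[
\xi_j\triangleq\sum_{i=0}^na_iZ_{k-jq-i},\qquad j=0,\dots,J-1,
\]
of the $mp\times J$ matrix $\Xi=[\xi_0\ \cdots\ \xi_{J-1}]$ are i.i.d.\
centered Gaussian vectors.

Suppose that $\Xi c=0$ with $c_0=1$. The indices $k-jq-i$ are distinct and lie
in $[p,k]$. So this relation reads $Z_k=\bar Z\alpha$, where
$\bar Z=[Z_p\ \cdots\ Z_{k-1}]$ and $1+\|\alpha\|^2=\|a\|^2\|c\|^2$. It follows
that
\[
s_k=1+\alpha^\tr\bar Z^\tr(\Lambda+\bar Z\bar Z^\tr)^{-1}\bar Z\alpha
\le1+\|\alpha\|^2=\|a\|^2\|c\|^2 .
\]
Let $\Pi$ be the orthogonal projector onto $\ker\Xi$, and let
$\theta=(1,0,\dots,0)^\tr$. If $\|\Pi\theta\|^2\ge1/2$, then
$c=\Pi\theta/\|\Pi\theta\|^2$ satisfies $\Xi c=0$, $c_0=1$ and $\|c\|^2\le2$,
so $s_k\le H$.

The law of $\Xi$ is invariant under right multiplication by orthogonal
matrices. Hence $\|\Pi\theta\|$ has the same law as $\|\Pi g\|/\|g\|$, where
$g\sim\mathcal N(0,I_J)$ is independent of $\Xi$. Given $\Xi$, of rank
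$d\le mp$, the variables $\|g-\Pi g\|^2$ and $\|\Pi g\|^2$ are independent
$\chi^2_d$ and $\chi^2_{J-d}$. By Markov's inequality,
\[
\Prob\big(\|\Pi\theta\|^2<\tfrac12\big)
\le\E\exp\frac{\|g-\Pi g\|^2-\|\Pi g\|^2}4
=\E\big[2^{d/2}(2/3)^{(J-d)/2}\big]\le\exp(mp-J/5).\qedhere
\]
\end{proof}

\noindent\textbf{Step 3: A regression matrix with small bias.}
Since $\Phi_K$ is a minimum, any matrix gives an upper bound on it. We correct
$G_p$ so as to remove the growing part of the bias in \eqref{eq:bwd}.

\begin{lemma}\label{lem:comp}
If $p\ge n$ and $\gamma\ge\rho$, there is a deterministic matrix $G_\star$
with $\|G_\star\Lambda^{1/2}\|_F^2\le Mp$ whose bias
$b_k\triangleq\hat y_k-G_\star Z_k$ satisfies $\E\|b_k\|^2\le M\rho^{2p}$ for
all $k\ge p$.
\end{lemma}

\begin{proof}
Let $\mathcal O_n$ be the matrix with block rows $C,CA,\dots,CA^{n-1}$. Split
$\R^n=\mathcal U\oplus\mathcal S$ into the $A$-invariant subspaces belonging
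to the eigenvalues of modulus $1$ and of modulus less than $1$. By
detectability, $\mathcal O_n$ is injective on $\mathcal U$. So there is a
matrix $\Psi$ such that $I-\Psi\mathcal O_n$ vanishes on $\mathcal U$, and then
$(I-\Psi\mathcal O_n)A^j$ decays exponentially in $j$. Now
\[
\hat x_t-\Psi Z_{t+n,n}=\sum_{j=0}^{t-1}(I-\Psi\mathcal O_n)A^jLe_{t-1-j}
-\Psi\,(Z_{t+n,n}-\mathcal O_n\hat x_t).
\]
By \eqref{eq:fwd}, the last term is a fixed linear function of $n$
innovations. Hence $\E\|\hat x_t-\Psi Z_{t+n,n}\|^2\le M$ for all $t$.

Take $G_\star=G_p+[CF^p\Psi\ \ 0]$. By \eqref{eq:bwd},
$b_k=CF^p(\hat x_{k-p}-\Psi Z_{k-p+n,n})$, which gives the bound on the bias.
For $0\le j<p$, the block of $G_\star$ acting on $y_{k-1-j}$ has norm at most
$M\rho^j$, and $\Lambda^{1/2}$ multiplies it by $\sqrt\lambda\,\gamma^{-j}$.
So each of the $p$ blocks of $G_\star\Lambda^{1/2}$ has norm at most $M$.
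\end{proof}

\noindent\textbf{Step 4: Sum over the epochs.}
Put $\eta=\delta/T^2$ and $\ell=\log(1/\eta)$. The choice of $\beta$ gives
$\rho^p\le1/T$. The choice of $\Ti$ ensures that every epoch satisfies
\begin{equation}\label{eq:warm}
T\ge\max\{m,20\},\qquad n\le p\le3\beta\log T,\qquad
\lfloor T/(p+n)\rfloor\ge5(mp+\ell).
\end{equation}
Indeed, the second condition holds once $T\ge\rho^{-n}$, since then
$\beta\log T\ge n$. With $B=1+\beta+\log(1/\delta)$ we then have
$p,\ell\le3B\log T$. So the third condition holds once $T\ge MB^2\log^2T$,
which is true whenever $T$ exceeds a large enough multiple of $B^3$.

A nonzero centered Gaussian vector $X$ satisfies
$\E\exp\big(\|X\|^2/(4\E\|X\|^2)\big)\le\sqrt2$, by Jensen's inequality in an
eigenbasis of its covariance. Hence $\|X\|^2\le8\ell\,\E\|X\|^2$ except with
probability $\eta$. Also $\E\|y_k\|^2\le M(1+k)^{2n}$, by \eqref{eq:fwd} with
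$t=0$ and $\|A^j\|\le M(1+j)^{n-1}$. Together with
Lemmas~\ref{lem:ridge}--\ref{lem:comp} and \eqref{eq:warm}, a union bound shows
that the following hold except with probability $(m+7T+1)\eta\le9\delta/T$:
the conclusion of Lemma~\ref{lem:ridge}, the bound $s_k\le H$ for
$T<k\le2T$, and
\begin{equation}\label{eq:good}
\|y_k\|^2\le M\ell T^{2n}\quad(0\le k\le2T),\qquad
\|e_k\|^2\le M\ell,\quad\|b_k\|^2\le M\ell/T^2\quad(p\le k\le2T).
\end{equation}
On this event, since $y_k-G_\star Z_k=e_k+b_k$ and $\Lambda\succeq\lambda I$,
every $K\in[T,2T]$ satisfies
\begin{align}
\Phi_K&\le\|G_\star\Lambda^{1/2}\|_F^2+
\sum_{k=p}^{2T}\big(2\|e_k\|\|b_k\|+\|b_k\|^2\big)\le M(p+\ell),
\label{eq:phi}\\
\log\frac{\det V_K}{\det\Lambda}&\le
mp\log\Big(1+\frac1\lambda\sum_{k=p}^{2T}\|Z_k\|^2\Big)\le Mp\ell .\notag
\end{align}
Lemma~\ref{lem:ridge} now gives
\[
\sum_{k=T+1}^Kr_k\le Mp\ell\le M\beta\log T\,\log\frac T\delta
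\qquad\text{for all }T<K\le2T.
\]
The failure probabilities of all epochs sum to at most
$18\delta/\Ti\le\delta$, and at most $\log_2N$ epochs have $T<N$. Adding their
regrets proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}[Warm-up and initial state]\label{rem:init}
Neither convention of Section~\ref{sec:prelim} is essential. If the warm-up is
counted, with prediction $0$, then by \eqref{eq:good} it adds at most
$M\Ti^{2n+1}\log(\Ti/\delta)$ to the regret. This is
$\operatorname{poly}(\beta,\log(1/\delta))$ whenever $\Ti$ is.

Next, let $x_0$ have any Gaussian law, possibly a point mass. This law affects
the outputs only through $(y_0,x_1)$, which is a nondegenerate Gaussian vector
because $Q,R\succ0$. The density of one nondegenerate Gaussian law with
respect to another has a finite moment of some order greater than $1$. By
H\"older's inequality, an event determined by the outputs that has probability
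$\delta'$ in steady state now has probability at most $M(\delta')^{\nu}$, for
some $\nu>0$. Taking $\delta'=(\delta/M)^{1/\nu}$ shows that
Theorem~\ref{thm:main} still holds, with $M$ depending also on the law of
$x_0$.\hfill$\square$
\end{remark}

\section{Conclusion}\label{sec:conc}

We have given a short proof of the $O(\log^3N)$ regret bound of Qian and
Zheng. The three logarithms are the number of epochs, the dimension of the
regression, and the logarithm of the size of the samples. The forgetting
factor enters only through $\Lambda\succeq\lambda I$ and the penalty in
Lemma~\ref{lem:comp}. Our leverage bound relies on rotation invariance, and it
would be interesting to find an equally short argument for non-Gaussian noise.

\appendix
\numberwithin{equation}{section}
\section{A Sharper Regret Bound}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. The proof above
charges each epoch with the whole determinant $\det V_K/\det\Lambda$. Charging
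only its growth during the epoch saves a logarithm.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, with a larger constant $M$,
with probability at least $1-\delta$ we have
$\mathcal R_N\le M\beta\log N\,\log(N/\delta)$ for all $N>\Ti$.
\end{theorem}

We quote one more standard fact \cite[Theorem II.13]{ds}. If $\Gamma$ is a
$d\times J$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries and $d\le J$, then
each of the bounds
\begin{equation}\label{eq:ds}
\sigma_{\min}(\Gamma)\ge\sqrt J-\sqrt d-\sqrt{2\ell},\qquad
\|\Gamma\|\le\sqrt J+\sqrt d+\sqrt{2\ell}
\end{equation}
fails with probability at most $\exp(-\ell)$.

\begin{proof}
Fix an epoch, and keep the notation and the event of Step~4 above. By the
argument for \eqref{eq:warm}, we may assume $T\ge64p(mp+\ell)$. Put
$W_k=V_k-\Lambda$ and $\tau=\lambda_{\min}(R)T/8$.

\smallskip\noindent\textbf{(a) Except with probability $p\eta$, we have
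$W_T\succeq\tau I$.}
Condition on all the states $x_t$. Let $Y$ have as its columns the $Z_k$ with
$k\in[p,T]$ in one residue class modulo $p$. These windows are disjoint, so
$Y=Y_0+(I_p\otimes R^{1/2})\Gamma$, with $Y_0$ fixed and $\Gamma$ standard
Gaussian. Let the columns of $U$ be an orthonormal basis of $\ker Y_0$. Their
number $J$ satisfies $J\ge T/p-2-mp\ge T/(2p)\ge32(mp+\ell)$. The matrix
$\Gamma U$ is standard Gaussian, so by \eqref{eq:ds} we have
$\sigma_{\min}(\Gamma U)\ge\sqrt J/2$ except with probability $\eta$. Then
$YY^\tr\succeq(YU)(YU)^\tr\succeq(\tau/p)I$, and we sum over the $p$ classes.

\smallskip\noindent\textbf{(b) Except with further probability $\eta$, we have
$\Delta\triangleq\log\det(I+W_{2T}/\tau)\le M(p+\ell)$.}
In every $Z_k$, replace each of the last $p-n$ blocks $y_t$ by the filtered
output $u_t$ from the proof of Lemma~\ref{lem:lev}. This is a fixed triangular
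map with unit diagonal, so it preserves $\det W_{2T}$. By \eqref{eq:good}, the
first $mn$ diagonal entries of the new Gram matrix are at most
$M\ell T^{2n+1}$. The others are at most
\[
\sum_{t=n}^{2T}\|u_t\|^2\le M\sum_{t=0}^{2T}\|e_t\|^2\le MT,
\]
where the last step is \eqref{eq:ds} with $d=1$. By (a) and Hadamard's
inequality,
\[
\Delta\le\log\det(2W_{2T}/\tau)\le mn\log(M\ell T^{2n})+mp\log M
\le M(p+\ell).
\]

\noindent\textbf{(c) Except with further probability $m\eta$, we have
$\Phi_T\ge-M(p+\ell)$.}
Put
\[
\zeta_k=y_k-G_\star Z_k=e_k+b_k,\qquad S=\sum_{k=p}^T\zeta_kZ_k^\tr,\qquad
\mathcal B=\sum_{k=p}^T\big(\|\zeta_k\|^2-\|e_k\|^2\big).
\]
By \eqref{eq:good}, $|\mathcal B|\le M\ell$. The proof of
Lemma~\ref{lem:ridge} works for any deterministic $\Lambda\succ0$ and any
responses equal to $e_k$ plus an $\F_{k-1}$-measurable term. Applying it to
the responses $\zeta_k$, with $\tau I$ in place of $\Lambda$ and $K=T$, gives
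\[
0\le\mathcal B-\|S(\tau I+W_T)^{-1/2}\|_F^2+\Tr(\bar R)(\Delta+2\ell),
\]
which is a form of the self-normalized bound of \cite{aps}. Now drop the
penalty from $\Phi_T$, and use $W_T^{-1}\preceq2(\tau I+W_T)^{-1}$, which
follows from (a). This yields
\[
\Phi_T\ge\mathcal B-\|SW_T^{-1/2}\|_F^2
\ge-\mathcal B-2\Tr(\bar R)(\Delta+2\ell)\ge-M(p+\ell).
\]

\noindent\textbf{(d) Conclusion.}
In the proof of Lemma~\ref{lem:ridge}, start the product of the $X_k$ at
$k=T+1$. Except with further probability $m\eta$, this gives
\[
\frac1H\sum_{k=T+1}^Kr_k\le\Phi_K-\Phi_T+
\Tr(\bar R)\Big(\log\frac{\det V_K}{\det V_T}+2\ell\Big)
\qquad\text{for all }T<K\le2T.
\]
Since $V_T\succeq\tau I$ and $0\preceq V_K-V_T\preceq W_{2T}$, the logarithm is
at most $\Delta$. By \eqref{eq:phi}, (b) and (c), the right-hand side is at
most $M(p+\ell)\le M\beta\log(T/\delta)$. The epoch fails with probability at
most $9\delta/T+(p+1+2m)\eta\le10\delta/T$. These probabilities sum to at most
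$\delta$, and adding the regrets of at most $\log_2N$ epochs completes the
proof.
\end{proof}

\end{document}
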